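# High-multiplicity square packing and the square relaxation of two-dimensional bin packing are NEXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a square bin and a list of square sizes, each with a multiplicity written in binary, we ask whether all the squares fit into the bin. This question arises when the items of a non-oriented two-dimensional bin packing instance are cut into squares in order to obtain a lower bound. We prove that it is NEXP-complete, and hence not in NP. This holds even if the squares must tile the bin and the number of different sizes is bounded by a large absolute constant (the sizes themselves are part of the input). As a consequence, the relaxation of Dell'Amico, Martello and Vigo is NEXP-complete already for a bounded number of rectangles, a case in which the original problem is polynomially solvable. For squares of boundedly many sizes with binary multiplicities, we also show that the Gilmore–Gomory bound is NEXP-hard to compute, and that no polynomial algorithm estimates the optimal number of bins $z$ within $z^{1-\delta}$, for any fixed $\delta>0$.

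*Keywords:* Cutting and packing; Lower bound; Square packing; High multiplicity; Computational complexity

## 1. Introduction

In the *non-oriented two-dimensional bin packing problem* (2BP|R|F), $n$ rectangles have to be placed in as few identical rectangular bins as possible, and each of them may be turned by 90°. Dell'Amico et al. [8] removed the choice of orientation through a relaxation. Their procedure CUTSQ cuts every rectangle into squares by the Euclidean algorithm and discards the squares of side one. The optimal number of bins for the remaining squares, $z_{SQ}$, is a lower bound for the original instance, and they estimate it from below by a fast combinatorial formula. Further bounds for 2BP|R|F are due to Boschetti and Mingozzi [3] and Clautiaux et al. [6].

The relaxed instance has few different sizes, but possibly exponentially many squares. It thus leads to the *High-Multiplicity Square Packing Problem* (HSP): given a bin side $W$, sizes $l_1,\dots,l_k$ and multiplicities $m_1,\dots,m_k$, find the minimum number $z$ of $W\times W$ bins that hold $m_i$ squares of side $l_i$ for all $i$. In this paper we determine the complexity of HSP and of the relaxation.

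There are reasons to expect these problems to be comparatively easy. Packing an explicit list of squares into a square is strongly NP-complete (Leung et al. [18]), but the proof needs an unbounded number of sizes. Squares admit an asymptotic approximation scheme, whereas rectangles do not unless P = NP (Bansal et al. [2]). In one dimension, the high-multiplicity problem is in NP (Eisenbrand and Shmonin [11]) and can be approximated within a polylogarithmic additive term (Karmarkar and Karp [16]). It is polynomial for every fixed $k$ (Goemans and Rothvoss [14]), and even fixed-parameter tractable (Koana and Kumabe [17]). In two dimensions, short certificates exist for packing $2\times2$ squares into grid polygons (El-Khechen et al. [12]; see Abrahamsen and Stade [1] for hardness), while their existence for pallet loading is a well-known question [10]. For HSP we know of no earlier hardness result beyond NP-hardness.

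We prove that there is an absolute constant $k_0$ for which the following statements hold.

(i) It is NEXP-complete to decide whether squares of at most $k_0$ given sizes, with given binary multiplicities, fit into a given square. The same holds for deciding whether they tile it.

(ii) It is NEXP-complete to decide whether $z_{SQ}=1$ for a 2BP|R|F instance with a square bin and at most $k_0+3$ items.

(iii) For HSP with at most $k_0$ sizes, the linear programming bound of Gilmore and Gomory [13] is NEXP-hard to compute. Moreover, for no fixed $\delta>0$ can $z$ be estimated within $z^{1-\delta}$ in polynomial time.

Since NP ≠ NEXP [19], statement (i) excludes polynomial algorithms and polynomial certificates without any unproved assumption. The theorems of [11,14] therefore fail in the plane, already for squares. By (ii), the relaxation is strictly harder than the problem it relaxes.

We reduce from a tiling problem of Gottesman and Irani [15]. Matching rules can be encoded in the shapes of polyominoes, as in Demaine and Demaine [9]; see also Chen and Xie [5] for an exponential-time counting result with a fixed set of polyominoes. A square offers much less. It is described by one number, which acts equally in both directions, and equal squares can always be gathered into blocks without waste. Furthermore, by Dehn's theorem [7], the sides in a squared square are commensurable, so they cannot be given independent perturbations that carry information.

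We overcome this by storing the information in the residues of the sides modulo the side of one small square. This device is presented in the next section. In Section 3 we use it to force a periodic arrangement that simulates the tiling problem. Statements (i)–(iii) are derived in Section 4.

Throughout, numerical data are integers written in binary, and items are placed parallel to the bin edges. By pushing items leftward and downward, we may assume that they have integer coordinates. A *pattern* is a vector $a\in\mathbb Z_{\ge0}^k$ such that $a_i$ squares of side $l_i$ $(i=1,\dots,k)$ fit together into one bin. The Gilmore–Gomory bound is

$$z_{LP}=\min\Big\{\sum_a x_a:\ \sum_a x_a\,a\ge m,\ x\ge0\Big\}\le z ,$$

where the sums range over all patterns. We write $[P]$ for 1 if condition $P$ holds and for 0 otherwise.

## 2. Labelled tilings

We first introduce an auxiliary problem, in which the squares carry vectors.

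**Definition 1.** A *labelled system* consists of a positive integer $L$ and a finite set of *types*. Type $\tau$ has a *side* $s_\tau\in\{1,\dots,L\}$, a *label* $\lambda_\tau\in\mathbb Z^D$, a *weight* $g_\tau\in\mathbb Z_{\ge0}$ and a *demand* $d_\tau\in\mathbb Z_{\ge0}$. Different types differ in side or in label, and $\sum_\tau d_\tau s_\tau^2=L^2$. We set $g^*=\sum_\tau d_\tau g_\tau$.

A *tiling* is a partition of the $L\times L$ board of unit cells into squares of these types, with any number of each type. Its weight is the sum of the weights of its squares. A *line* is a row or a column of cells. The *offset* of a square on a line that meets it is the sum of the labels of the squares met earlier, rows being read from the left and columns from the bottom. A tiling is *balanced* if

(B1) the labels of the squares met by any line sum to zero;

(B2) each square has the same offset on all rows that meet it, and the same offset on all columns that meet it.

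The offsets are analogous to the potentials in the electrical model of Brooks et al. [4]. In that model the potentials are the actual coordinates. Ours will only be the coordinates modulo an integer $u$.

**Lemma 2.** *From a labelled system with $\kappa$ types one can compute, in polynomial time, a positive integer $V$ and an HSP instance with at most $\kappa+2$ sizes and total item area $W^2$, such that:*

(a) *if some balanced tiling has exactly $d_\tau$ squares of each type $\tau$, then the items tile the bin;*

(b) *if no balanced tiling has weight at least $g^*$, then $z_{LP}>1+1/V$.*

*For fixed $D$, all the numbers produced are bounded by a polynomial in $L$, the largest weight, and the largest absolute value of a label entry.*

**Proof.** Let $G$ be the largest weight, and let $\Lambda$ be the maximum of 1 and the absolute values of the label entries. Define

$$\beta=2L\Lambda+1,\qquad u=\beta^D,\qquad \varphi(x)=\sum_{i=1}^D x_i\beta^{i-1}\quad(x\in\mathbb Z^D).$$

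By looking at the first nonzero entry of $x$, one sees that

$$\varphi(x)\equiv0\pmod u\ \text{ and }\ \|x\|_\infty\le2L\Lambda\quad\text{imply}\quad x=0. \tag{1}$$

Let $E=16u^2L^2$ and $C=E+1$, and let $K$ be the least multiple of $u$ such that

$$K>16uL^2+2(E+CGL^2). \tag{2}$$

The bin has side $W=KL$. For each type $\tau$ there are $d_\tau$ *large items* of side

$$l_\tau=Ks_\tau-2u+\mu_\tau,$$

where $\mu_\tau\in[0,u)$ is the residue of $\varphi(\lambda_\tau)$ modulo $u$. By (1), different types give different sizes. We add

$$f=\max\Big\{0,\Big\lceil\Big(W^2-\sum_\tau d_\tau l_\tau^2-E\Big)\Big/u^2\Big\rceil\Big\}$$

*fillers* of side $u$, and $e=W^2-\sum_\tau d_\tau l_\tau^2-fu^2$ unit squares. Note that $0\le e\le E$.

(a) Consider a square of the given tiling, with type $\tau$ and lower left corner $(i,j)$. Apply $\varphi$ to its row offset and to its column offset, and let $\xi,\eta\in[0,u)$ be the two residues. Place a large item of type $\tau$ at $(Ki+\xi,Kj+\eta)$. The item lies inside the square of the tiling scaled by $K$, and each of its edges is within $2u$ of the corresponding edge of that square. Hence the large items do not overlap.

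Call the strip $Kj+2u\le y\le K(j+1)-2u$ the *core* of row $j$ $(j=0,\dots,L-1)$, and define the cores of the columns likewise. The height of a row core is a multiple of $u$. The items whose squares meet row $j$ cross its core completely, and the other items avoid its interior.

We have $l_\tau\equiv\varphi(\lambda_\tau)\pmod u$. By the definition of the offsets and by (B1), every gap in the core, between two items or between an item and the boundary, therefore has a length divisible by $u$. Fill all these gaps with fillers. They lie within $2u$ of the vertical lines $x\in K\mathbb Z$, so they avoid the interiors of the column cores. We can thus fill the column cores in the same way.

Only points outside all cores can remain uncovered, and their total area is $(4uL)^2=E$. Hence at least $f$ fillers have been placed. Keep $f$ of them, and cover the rest of the bin with the unit squares.

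(b) Let $\Gamma=W^2+4CGL^2+1$. Give profit $l_\tau^2+Cg_\tau+\Gamma s_\tau^2$ to a large item of type $\tau$, profit $u^2$ to a filler, and profit 0 to a unit square. The total profit of the instance is

$$V=W^2-e+Cg^*+\Gamma L^2 .$$

We show that a pattern of profit at least $V$ yields a balanced tiling of weight at least $g^*$. Under the hypothesis of (b), every pattern then has profit at most $V-1$, so that $z_{LP}\ge V/(V-1)>1+1/V$.

Fix a packing of such a pattern, and call the unit cells of the bin *pixels*. Since $l_\tau\ge K/2$, there are at most $4L^2$ large items. For $\theta\in\{0,\dots,K-1\}$, the *$\theta$-lines* are the $L$ rows and $L$ columns of pixels whose index is congruent to $\theta$ modulo $K$. A large item of type $\tau$ meets exactly $s_\tau$ of these rows and $s_\tau$ of these columns, except for at most $4u$ values of $\theta$. Call $\theta$ *regular* if it is not exceptional for any large item. At most $16uL^2<K$ values are not regular.

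For a regular $\theta$, an item of type $\tau$ contains $s_\tau^2$ of the $L^2$ crossings of the $\theta$-lines. Thus the sum of $s_\tau^2$ over the packed large items is at most $L^2$. It equals $L^2$, because otherwise the profit would be at most

$$W^2+4CGL^2+\Gamma(L^2-1)<\Gamma L^2\le V.$$

Let $g$ be the total weight of the large items, so that $g\le GL^2$. Let $\omega$ be the number of pixels covered neither by large items nor by fillers. The profit equals $W^2-\omega+Cg+\Gamma L^2$, whence

$$C(g-g^*)\ge\omega-e\ge-E .$$

Since $C>E$, we obtain $g\ge g^*$. We also obtain $\omega\le E+CGL^2$. Each of these $\omega$ pixels lies on a $\theta$-line for at most two values of $\theta$. By (2), there is a regular $\theta$ whose lines are entirely covered by large items and fillers.

Identify the crossings of these lines with the cells of the board. The large items then define a tiling of weight $g$. Follow a horizontal $\theta$-line from the left edge of the bin. Each filler advances the abscissa by $u$, and each large item by $l_\tau\equiv\varphi(\lambda_\tau)$. Hence, for every row that meets a large item, the abscissa of its left edge is congruent to $\varphi$ of its offset on that row. Also, $\varphi$ of the sum of all labels in a row is congruent to $W\equiv0$. The same holds for columns. Conditions (B1) and (B2) now follow from (1). □

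As a numerical example of part (a), take a $2\times2$ checkerboard of unit squares labelled $+1$ and $-1$. This tiling is balanced, although two squares of side $1+\varepsilon$ and two of side $1-\varepsilon$ do not tile a square for $0<\varepsilon<1$. Here $u=5$. With $K=30$, which suffices for (a), we place items of side 21 at $(0,0)$ and $(34,34)$, and items of side 24 at $(31,0)$ and $(0,31)$, in a bin of side 60. Each core has one gap of length 10 and one of length 5.

## 3. The reduction

Gottesman and Irani [15, Theorem 2.2] proved that there are a finite set $T$, relations $R_h,R_v\subseteq T\times T$ and an element $t^*\in T$ for which the following problem is NEXP-complete. Given $N$ in binary, decide whether the $N\times N$ grid can be filled with elements of $T$ so that horizontally adjacent pairs are in $R_h$, vertically adjacent pairs are in $R_v$, and the four corners hold $t^*$.

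We use the equivalent formulation with edge colours. A *Wang tile* consists of an element $t\in T$ and a colour for each of its four sides. The right colour is either a pair $(t,t')\in R_h$ or a special colour $c_*^{\rightarrow}$. The left colour is either a pair $(t',t)\in R_h$ or a special colour $c_*^{\leftarrow}$. The top and bottom colours are defined in the same way from $R_v$ and special colours $c_*^{\uparrow},c_*^{\downarrow}$. The four special colours are distinct. If two adjacent sides have special colours, we require $t=t^*$.

Number the Wang tiles $1,\dots,q$, identify the colours with positive integers, and let $c_t^{\diamond}$ be the colour of tile $t$ on side $\diamond\in\{\leftarrow,\rightarrow,\downarrow,\uparrow\}$. Call $N$ *feasible* if the $N\times N$ grid can be filled with Wang tiles so that touching sides have equal colours and each side $\diamond$ of the grid has colour $c_*^\diamond$ throughout. A special colour cannot be matched across an inner edge. Hence the feasible values of $N$ are exactly the yes-instances of the problem above.

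We first express feasibility as a choice of signs in an array, in the manner of the Cross Sum puzzle (see Yato and Seta [20]). Consider the words

$$v=\#\,A_0\cdots A_q\,P_+P_-\,B_0\cdots B_q,\qquad \Omega=S_1\,v^N\,S_2\,S_3\,S_4\,v^N\,S_5 .$$

The $r=2q+5$ letters of $v$ are called *periodic*, and $S_1,\dots,S_5$ are called *single*. Let $\Sigma$ be the whole alphabet, and let $\nu_x\in\{1,2N\}$ be the number of occurrences of letter $x$ in $\Omega$. Set $h_t=1$ for $t=1,\dots,q$, and

$$h_0=q,\qquad c_0^\diamond=\sum_{t=1}^q c_t^\diamond .$$

**Definition 3.** The rows of the *sign array*, from bottom to top, and its columns, from left to right, both spell $\Omega$. The *class* of an entry is the pair (row letter, column letter). The following classes are *walls*:

- $(x,y)$ with $x,y\in\{P_+,P_-\}$;
- $(x,\#)$ and $(\#,x)$ with $x\in\{A_0,\dots,A_q,B_0,\dots,B_q\}$;
- $(x,S_3)$ and $(S_3,x)$ with $x$ periodic.

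The classes in Table 1 are *active*, and each of them has a nonzero vector in $\mathbb Z^2$. A *run* is a maximal sequence of consecutive non-wall entries in a row or column. A *solution* multiplies the vector of each active entry by a sign, so that the signed vectors in every run sum to zero.

Table 1. Active classes $(t=0,\dots,q)$

| Class | Vector |
|---|---|
| $(A_t,A_t),\ (A_t,B_t),\ (B_t,A_t),\ (B_t,B_t)$ | $(-h_t,\,0)$ |
| $(P_\pm,A_t)$ | $(h_t,\,\pm c_t^\leftarrow)$ |
| $(P_\pm,B_t)$ | $(h_t,\,\pm c_t^\rightarrow)$ |
| $(A_t,P_\pm)$ | $(h_t,\,\pm c_t^\downarrow)$ |
| $(B_t,P_\pm)$ | $(h_t,\,\pm c_t^\uparrow)$ |
| $(P_\pm,S_1),\ (P_\pm,S_4)$ | $(2,\,\pm2c_*^\leftarrow)$ |
| $(P_\pm,S_2),\ (P_\pm,S_5)$ | $(2,\,\pm2c_*^\rightarrow)$ |
| $(S_1,P_\pm),\ (S_4,P_\pm)$ | $(2,\,\pm2c_*^\downarrow)$ |
| $(S_2,P_\pm),\ (S_5,P_\pm)$ | $(2,\,\pm2c_*^\uparrow)$ |

**Lemma 4.** *If the sign array has a solution, then $N$ is feasible. If $N$ is feasible, then there is a solution in which exactly half of the entries of each active class have sign $+$.*

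**Proof.** Row $S_3$ and column $S_3$ divide the array into four quadrants. In each quadrant, the copies of $v$ define $N\times N$ *sites*, each of $r\times r$ entries.

Within a site, the active entries in rows $A_t,B_t$ and columns $A_t,B_t$ form a *frame* of twelve entries. Each of these four lines has a run whose active entries are exactly those of one side of the frame. Their vectors are $(-h_t,0)$, $(h_t,c)$, $(h_t,-c)$, $(-h_t,0)$, for some $c>0$. The second coordinate forces the two middle signs to agree, and the first then forces all four to agree. So these four runs sum to zero if and only if the whole frame has one sign $\sigma_t$.

For a site with frame signs $\sigma_0,\dots,\sigma_q$, let $X=\{t\ge1:\sigma_t=\sigma_0\}$ and

$$F^\diamond=\sum_{t=0}^q\sigma_t\,(h_t,c_t^\diamond)=2\sigma_0\sum_{t\in X}(1,c_t^\diamond). \tag{3}$$

The runs in the rows and columns $P_+$ impose two kinds of conditions. For two adjacent sites, the vectors $F^\diamond$ of the touching sides must sum to zero. On side $\diamond$ of a quadrant, we must have $F^\diamond+2\sigma(1,c_*^\diamond)=0$, where $\sigma$ is the sign of the boundary entry. The runs in the lines $P_-$ impose the same conditions with the second coordinate negated. The only other runs with active entries are the entire rows and columns $S_1,S_2,S_4,S_5$.

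Given a solution, consider one quadrant. By the first coordinate of (3), we have $|X|=1$ at the boundary sites, and $|X|$ is the same at adjacent sites. Every site thus selects exactly one Wang tile. The second coordinate shows that all colours match, so $N$ is feasible.

Conversely, let a valid filling be given. At site $(i,j)$ of quadrant $(i',j')\in\{0,1\}^2$, set $\sigma_0=(-1)^{i+j+i'+j'}$, and let $X$ consist of the tile in position $(i,j)$. Give each boundary entry the sign opposite to $\sigma_0$ of the adjacent site. The conditions on the frames and on the lines $P_\pm$ then hold. Corresponding entries of adjacent quadrants have opposite signs, so the lines $S_1,S_2,S_4,S_5$ sum to zero. For the same reason, and because every active class involves a periodic letter, each such class has equally many entries of either sign. □

A packing is free to rearrange rows and columns. The next lemma gives linear conditions that fix their order. The *count vector* of a word is the vector $n\in\mathbb Z^\Sigma$ of its letter multiplicities, and $\mathbf e_x$ denotes a unit vector.

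**Lemma 5.** *One can compute linear maps $\gamma_x:\mathbb Z^\Sigma\to\mathbb Z^\Sigma$ $(x\in\Sigma)$, with coefficients $O(N)$ and with $\gamma_x(\mathbf e_x)=\gamma_x(\nu)=0$, that have the following property. Call a rearrangement of $\Omega$ admissible if, for every occurrence of every letter $x$, the count vector $n$ of the preceding prefix satisfies $\gamma_x(n)=0$. Then $\Omega$ is admissible, and it is the only admissible rearrangement in which $S_1$ precedes $S_5$.*

**Proof.** For a single letter $x$, let $\nu^x$ be the count vector of the prefix of $\Omega$ preceding $x$, and set

$$\gamma_x(n)_y=n_y-\nu^x_y\,n_{S_1}-(\nu_y-\nu^x_y)\,n_{S_5}\qquad(y\ne x). \tag{4}$$

Write $v=v_1\cdots v_r$, and read the subscripts $i\pm1$ cyclically in $\{1,\dots,r\}$. For $x=v_i$, set

$$\gamma_x(n)_{v_j}=\Delta_j-\Delta_{i+1}\quad(j\ne i),\qquad\text{where }\ \Delta_j=n_{v_j}-[j<i]\,(n_{S_1}-n_{S_5}). \tag{5}$$

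All other components are zero. Direct substitution shows that $\gamma_x(\mathbf e_x)=\gamma_x(\nu)=0$ and that $\Omega$ is admissible.

Consider an admissible rearrangement in which $S_1$ precedes $S_5$. By (4), $S_1$ is its first letter and $S_5$ its last. At every other position we thus have $n_{S_1}=1$ and $n_{S_5}=0$, so (4) puts each single letter in the same position as in $\Omega$. Delete the single letters. It remains to show that the resulting word is $v^{2N}$.

Suppose that it agrees with $v^{2N}$ on a proper, possibly empty, prefix, after which $v_i$ is due. At this point the numbers $n_{v_j}-[j<i]$ are equal for all $j$. Let the word continue with exactly $\rho\ge0$ copies of $v_{i-1}$. It cannot end there: we would then have $\rho\ge1$, and $v_{i-1}$ would occur more often than $v_i$.

So a letter $v_p\ne v_{i-1}$ follows. By (5), the numbers

$$[j<i]-[j<p]+\rho\,[j=i-1]\qquad(j\ne p)$$

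are all equal. If $p\ne i$, then $[j<i]-[j<p]$ is, up to an additive constant, the indicator of the cyclic interval $p,\dots,i-1$. The values at $j=i-1$ and $j=i$ then differ by $1+\rho$, a contradiction. Hence $p=i$, and $\rho=0$ because $r\ge3$. The agreement thus extends by one letter, and the claim follows by induction. □

We can now define the labelled system. Each letter $x$ receives an auxiliary strip $\hat x$ of width three, in which the condition $\gamma_x(n)=0$ will be tested.

**Definition 6.** The set of *indices* is $I=\Sigma\cup\{\hat x:x\in\Sigma\}\cup\{o_1,o_2\}$. Their *widths* are

$$w_x=6\nu_x,\qquad w_{\hat x}=3,\qquad w_{o_1}=w_{o_2}=1,$$

and $L=\sum_{a\in I}w_a$. In $\mathbb Z^{I\setminus\{o_2\}}$, let $p_a=\mathbf e_a$ for $a\ne o_2$, and $p_{o_2}=-\sum_{a\ne o_2}w_a\mathbf e_a$.

Each type has a *class* $(a,b)\in I\times I$, and its label has three parts. The *class part* of a type of side $s$ is the matrix $s\,p_ap_b^{\mathsf T}$. The *order part*, in $\mathbb Z^\Sigma$, and the *data part*, in $\mathbb Z^2$, are given in Table 2, which lists all the types. A counter has weight $L^2$, a mark has weight 1, and the other types have weight 0.

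Table 2. Types $(x,y\in\Sigma)$

| Name | Classes | Side | Order part | Data part |
|---|---|---|---|---|
| wall | wall classes $(x,y)$ | 6 | 0 | 0 |
| mark (two types) | active classes $(x,y)$ | 4 | 0 | $\pm$ the vector of the class |
| gate | $(x,\hat x),\ (\hat x,x),\ (\hat x,\hat x)$ | 3 | 0 | 0 |
| counter | $(y,\hat x),\ (\hat x,y)$ with $y\ne x$ | 2 | $\gamma_x(\mathbf e_y)$ | 0 |
| corrector | $(y,o_1),\ (o_1,y)$ | 1 | $-\sum_x\gamma_x(\mathbf e_y)$ | 0 |
| blank | every class with no wall, gate or corrector | 1 | 0 | 0 |

Each of the two marks of an active class $(x,y)$ has demand $\nu_x\nu_y/2$. The counter of class $(y,\hat x)$ or $(\hat x,y)$ has demand $3\nu_y$. Every class $(a,b)$ has exactly one type that is neither a mark nor a counter, and its demand is chosen so that the class has total area $w_aw_b$.

These demands are non-negative integers. No two of the vectors $p_a$ are parallel, so different types differ in side or in label. Observe also that

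$$\sum_a w_ap_a=0,\qquad L\equiv2\pmod 3,\qquad L>24N\ge w_a+w_b\quad(a,b\in I). \tag{6}$$

**Lemma 7.** *If $N$ is feasible, then some balanced tiling meets all the demands exactly.*

**Proof.** Divide the rows into consecutive groups, starting from the bottom: one row for $o_1$, one for $o_2$, three for each $\hat x$, and then six for each successive letter of $\Omega$. Divide the columns in the same way, starting from the left.

Fill the block where a row group $a$ crosses a column group $b$ with squares of class $(a,b)$, as follows. An active block receives one mark in its lower left corner, with the sign given by the second part of Lemma 4. For $y\ne x$, a block $(y,\hat x)$ receives three counters in its two left columns, and a block $(\hat x,y)$ receives three counters in its two lower rows. The rest of every block is filled with the remaining type of its class. This meets the demands.

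We check (B1) and (B2) for rows, one part of the labels at a time. The argument for columns is symmetric.

*Class part.* In a row of group $a$, each cell in a column of group $b$ contributes $p_ap_b^{\mathsf T}$. The total is zero by (6), and all rows of a group have the same partial sums.

*Order part.* The six rows of a group $y\in\Sigma$ all receive the same contribution from each block. This is $-\sum_x\gamma_x(\mathbf e_y)$ from $o_1$, $\gamma_x(\mathbf e_y)$ from $\hat x$, and zero otherwise. Both conditions follow.

In a group $\hat x$, the top row meets no counter and the two lower rows meet all of them. Their total is $3\gamma_x(\nu)=0$. At a gate of class $(\hat x,x)$, their offset is $3\gamma_x(n)$, where $n$ counts the preceding letters of $\Omega$, and this is zero by Lemma 5. The gate of class $(\hat x,\hat x)$ precedes all counters.

Rows $o_1$ and $o_2$ meet only unit squares. Their totals are $-6\sum_x\gamma_x(\nu)=0$ and $0$.

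*Data part.* In a group $y\in\Sigma$, the four lower rows meet all the marks and the two upper rows meet none. As every run sums to zero, the totals and the offsets at the walls vanish. The gates and counters precede all marks. The other groups contain no marks. □

For the converse, no assumption is made on the number of squares of each type. Note that transposing a tiling, with every square keeping its type, preserves balance and weight. By (B1), so does reflecting it. The class of a cell is the class of the square that covers it.

**Lemma 8.** *Consider a balanced tiling of positive weight. After a transposition, if necessary, one can assign an index to every line so that exactly $w_a$ rows and $w_a$ columns have index $a$, and every cell in a row of index $a$ and a column of index $b$ has class $(a,b)$.*

**Proof.** Fix a line, let $n_{ab}$ be the number of its cells of class $(a,b)$, and write $o=o_2$. The class part of (B1) gives

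$$n_{ab}-w_an_{ob}-w_bn_{ao}+w_aw_bn_{oo}=0\qquad(a,b\ne o).$$

With the integers $\rho_a=n_{ao}-w_an_{oo}$ and $\chi_b=n_{ob}$, we thus have

$$n_{ab}=\rho_aw_b+w_a\chi_b\qquad\text{for all }a,b\in I. \tag{7}$$

Summing (7) over all classes yields $\sum_a\rho_a+\sum_b\chi_b=1$.

Let $\alpha=\min_a\rho_a/w_a$. Replace each $\rho_a$ by $\rho_a-\alpha w_a$ and each $\chi_b$ by $\chi_b+\alpha w_b$. This preserves (7) and the sum. Now $\rho\ge0$ and some $\rho_a$ is zero, so (7) gives $\chi\ge0$. If $\alpha$ were not an integer, then $\rho_{o_1}+\chi_{o_1}$ and $\rho_{o_2}+\chi_{o_2}$ would both be positive integers, which is impossible. Hence all the $\rho_a$ and $\chi_b$ are non-negative integers, and exactly one of them is nonzero.

There are therefore two kinds of lines:

- a line of the *first kind*, with index $a$, consists of $w_b$ cells of class $(a,b)$ for each $b$;
- a line of the *second kind*, with index $b$, consists of $w_a$ cells of class $(a,b)$ for each $a$.

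Two crossing lines of the same kind have the same index.

Suppose that a row $R$ is of the first kind with index $a$, and a row $R'$ is of the second kind with index $b$. A column of the first kind then crosses $R'$ in a cell of class $(a,b)$, and a column of the second kind crosses $R$ in such a cell. This gives $L\le w_a+w_b$, contrary to (6). So all rows are of one kind, and likewise all columns.

Suppose that rows and columns are of the same kind, say the first (the other case is symmetric). Then all lines have the same index $a$. If $a\in\{o_1,o_2\}$, the tiling has weight zero. Otherwise $a\in\{x,\hat x\}$ for some $x\in\Sigma$. The $3L$ cells of class $(a,\hat x)$ are then covered by gates, each of area 9, and this contradicts (6).

After a transposition, if necessary, the rows are thus of the first kind and the columns of the second. Reading the classes along one column and along one row gives the number of lines of each index. □

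**Lemma 9.** *If some balanced tiling has weight at least $g^*$, then $N$ is feasible.*

**Proof.** Apply Lemma 8. A square of class $(a,b)$ then lies entirely in rows of index $a$ and columns of index $b$. In particular, the gate of class $(\hat x,\hat x)$ shows that the three columns of index $\hat x$ are consecutive. We call them the *track* of $x$. The three rows of index $\hat x$ are consecutive as well.

*Counters.* A row of index $y\in\Sigma\setminus\{x\}$ meets at most one counter in the track of $x$. So there are at most $w_y/2=3\nu_y$ counters of class $(y,\hat x)$, and the same bound holds for $(\hat x,y)$. These bounds are the demands. All the marks together weigh less than one counter, so weight at least $g^*$ forces equality in every bound. Hence each row of index $y$ meets exactly one counter in the track of each $x\ne y$.

Consider a maximal set of consecutive rows of index $y\in\Sigma$. Its size is even, because of these counters. It is also divisible by three, because of the gates in the track of $y$. Split it into *bands* of six rows. A band of index $y$ contains exactly three counters in the track of each $x\ne y$, and two gates in the track of $y$. The indices of all the bands, read upward, form a rearrangement of $\Omega$. After a reflection, if necessary, $S_1$ precedes $S_5$.

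*Order of the bands.* Take the lower gate of a band of index $x$, and let $n$ be the count vector of the bands below it. In the track of $x$, only counters have a nonzero order part. Each counter meets the middle column and exactly one of the two outer columns. The order part of the offset of the gate on the middle column, which is $3\gamma_x(n)$, is therefore the sum of those on the two outer columns. By (B2) all three are equal, so they are zero.

The rearrangement is thus admissible, and by Lemma 5 it is $\Omega$. In the same way, the columns with indices in $\Sigma$ form bands that spell $\Omega$. The remaining lines may lie between bands, but they meet no marks.

*Marks.* The bands cross in $6\times6$ blocks, which correspond to the entries of the sign array. Consecutive letters of $\Omega$ are different, so every wall and every mark lies within one block. A block of a wall class is a single square. An active block contains at most one mark, since marks have side four. The total demand for marks equals the number of active blocks, and the number of counters equals their demand. Weight at least $g^*$ therefore forces one mark in every active block. Give each active entry the sign of its mark.

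*Runs.* Number the rows of a band $1,\dots,6$. A mark in the band occupies rows 1–4, 2–5 or 3–6. It thus meets row 3 and exactly one of rows 1 and 5. At a wall, the data part of the offset on row 3 is consequently the sum of those on rows 1 and 5. By (B2) all three are equal, so they are zero.

Hence the signed vectors to the left of any wall sum to zero. By (B1) for row 3, so do the signed vectors of the whole band. It follows that every horizontal run sums to zero, and the same argument applies to vertical runs. We have a solution of the sign array, and Lemma 4 completes the proof. □

**Theorem 10.** *There are a constant $k_0$ and a polynomial algorithm which, given $N$ in binary, produces a positive integer $V$ and an HSP instance with at most $k_0$ sizes and total item area $W^2$, such that:*

(a) *if $N$ is feasible, then the items tile the bin;*

(b) *if $N$ is not feasible, then $z_{LP}>1+1/V$, and hence $z\ge2$.*

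*All the numbers produced are bounded by a polynomial in $N$.*

**Proof.** The system of Definition 6 has $|I|=4q+22$ indices and at most three types per class. Its label dimension does not depend on $N$. Its board side, labels, weights and demands are bounded by a polynomial in $N$, and can be computed in time polynomial in $\log N$. Apply Lemma 2, together with Lemmas 7 and 9, and take $k_0=3(4q+22)^2+2$. □

## 4. Complexity of the relaxation and of lower bounds

**Corollary 11.** *For HSP instances with at most $k_0$ sizes, it is NEXP-complete to decide whether the items fit into one bin, and also whether they tile it. Neither problem is in NP. Unless EXP = NEXP, neither can be solved in time polynomial in $W$ and in the total number of items.*

**Proof.** Integer positions for all the items can be guessed and checked in exponential time. Hardness follows from Theorem 10. A NEXP-hard problem in NP would give NP = NEXP, contradicting the nondeterministic time hierarchy theorem [19]. Finally, an algorithm of the last kind would decide the feasibility of $N$ in time polynomial in $N$, that is, in exponential time. □

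Thus no format for describing packings, whether by blocks, repeated patterns or recursion, can be both of polynomial size and verifiable in polynomial time for all feasible instances. The tiling problem also remains the same if the squares may be turned by arbitrary angles. Indeed, if some tiles were tilted, the region they cover would have an axis-parallel boundary, and a piece of this boundary would lie on an edge of a tilted tile.

We now return to the relaxation of [8].

**Corollary 12.** *It is NEXP-complete to decide whether $z_{SQ}=1$ for a 2BP|R|F instance with a square bin and at most $k_0+3$ items.*

**Proof.** Membership in NEXP is shown as before. Take the instance of Theorem 10 and delete its unit squares. This does not affect whether it fits into one bin, since the unit squares can fill any uncovered pixels.

Let $c=W$, so that $c\ge3$, and use a bin of side $cW$. The items are one square of side $(c-1)W$, two rectangles $(c-1)W\times W$, and one rectangle $m_il_i\times l_i$ for each remaining size $l_i$. Each item fits into the bin, as $m_il_i\le W^2$. Procedure CUTSQ returns the *big* square of side $(c-1)W$, $2c-2$ *medium* squares of side $W$, and the squares of the HSP instance. We claim that these fit into one bin if and only if the HSP squares fit into a $W\times W$ square. Sufficiency is clear.

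Conversely, consider a packing. Every square other than the big one lies in one of the four slabs to the left of, to the right of, below or above the big square. The widths of two opposite slabs add up to $W$. A medium square needs a slab of width $W$, and such a slab holds at most $c<2c-2$ of them. So the big square lies in a corner, and each other square lies in one of two arms of size $cW\times W$.

The arms share a $W\times W$ cell. At most one medium square meets the interior of this cell, because any such square covers the points of the cell that are close to the corner of the big square. At least $2c-3$ medium squares thus lie in the two remaining parts of the arms. One of these parts contains $c-1$ of them and is full.

The other arm then contains all the HSP squares and $c-1$ medium squares, each spanning its whole width. Removing the medium squares and closing the gaps gives a packing of the HSP squares into a $W\times W$ square. □

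In contrast, the decision version of 2BP|R|F is in NP, and for a bounded number of items it is polynomial. One enumerates the assignments to bins, the orientations and the relative positions of all pairs, and checks each choice by longest path computations.

The gap in Theorem 10 also limits the quality of every efficiently computable bound for HSP.

**Corollary 13.** *For HSP instances with at most $k_0$ sizes, it is NEXP-hard to decide whether $z_{LP}\le1$. For no fixed $\delta>0$ is there a polynomial algorithm that returns, on all such instances, a value $\tilde z$ with $|\tilde z-z|\le z^{1-\delta}$.*

**Proof.** The first statement is immediate from Theorem 10. For the second, multiply all the multiplicities by $M=(4V)^{\lceil1/\delta\rceil}$, which has polynomially many digits. If $N$ is feasible, then $z=M$, so

$$\tilde z\le M\Big(1+\frac1{4V}\Big).$$

Otherwise $z\ge z_{LP}>M(1+1/V)$, so

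$$\tilde z\ge z\,(1-z^{-\delta})>M\Big(1+\frac1V\Big)\Big(1-\frac1{4V}\Big)\ge M\Big(1+\frac1{2V}\Big).$$

The algorithm would thus decide a NEXP-complete problem in polynomial time, which is impossible. □

The same gap carries the result to higher dimensions.

**Corollary 14.** *For every fixed $d\ge3$, it is NEXP-complete to decide whether $d$-dimensional cubes of at most $k_0$ given sizes, with given binary multiplicities, fit into a given box.*

**Proof.** Membership in NEXP is shown as before. Take the instance of Theorem 10, and let $H$ be the product of its sizes. Use the box $[0,W]^2\times[0,H]^{d-2}$ and $m_i(H/l_i)^{d-2}$ cubes of side $l_i$. A tiling of the square bin extends to a tiling of the box by stacking cubes over each square.

Conversely, cut a packing of the box into $H^{d-2}$ slices of unit thickness in the last $d-2$ coordinates. Each slice is a pattern, and together they contain $m_iH^{d-2}$ squares of side $l_i$. Their average shows that $z_{LP}\le1$, so $N$ is feasible. □

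We close with two limitations of these results. The constant $k_0$ depends on the tile set of [15] and is large, so nothing follows for two or three sizes. Also, the sizes in our instances grow with $N$, and the proof does not settle the complexity for a set of squares fixed in advance.
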